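# Training Symbolic Feedforward Networks for Probabilistic Finite Automata: Global Convergence with an Optimal Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhayalkar (2025) proposed that a network of stochastic matrices, initialized randomly and trained by gradient descent, can fit the acceptance probabilities of a probabilistic finite automaton on a dataset. The argument given there shows that good parameters exist, but not that training finds them. We prove a quantitative convergence theorem that allows arbitrary labels. For any $m$ strings of length at most $L$, plain gradient descent from a data-independent random initialization reaches any prescribed error in polynomially many steps. If the labels are bounded away from $0$ and $1$, it converges geometrically to an exact fit. For fixed accuracy or label margin and fixed confidence, $O(m+\mathrm{poly}(L))$ states suffice. The linear dependence on $m$ is optimal for every training method. Under a standard cryptographic assumption, no efficient method can lower the exponent of $m$, even when a small deterministic automaton supplies the labels. We also show that independent bounded initial logits can stall training for exponentially many steps.

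## 1 Introduction

A probabilistic finite automaton (PFA) reads a string by multiplying a state distribution by one stochastic matrix per symbol [19]. Writing each matrix as a row-wise softmax turns this product into a trainable network. The central claim of Dhayalkar [9, Proposition 5.1] is that such a network can be trained from random initialization to arbitrarily small empirical error on labels produced by a PFA. The proof sketch establishes realizability and assumes that optimization succeeds. It gives no success probability or running time.

Two obstacles stand in the way of a proof. Products of dense stochastic matrices forget early symbols exponentially fast. In addition, the output is a convex combination of zeros and ones, so there is no large readout weight to amplify a faint signal. Training has to move a constant amount of probability mass.

We address both obstacles by initializing near a random permutation automaton that acts as a hash table for strings. The contributions are:

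- **Global convergence (Theorem 5.1).** Gradient descent on all logits, with cross-entropy loss and a constant step size, fits arbitrary labels in polynomially many steps. This is the main result.
- **Linear size (Theorem 4.2).** The hash table needs only $O(m+\mathrm{poly}(L))$ states, whatever the alphabet. A prefix tree of the data can need order $mL$.
- **Matching lower bounds (Theorems 6.1 and 6.2).** Some datasets require $\Omega(m)$ states. Assuming pseudorandom functions in $\mathrm{NC}^1$, efficient training cannot achieve a smaller power of $m$ even for small targets.
- **Failure of dense initialization (Proposition 6.3).** From independent bounded logits, fitting two strings can take $e^{\Omega(L)}$ steps, however wide the network is.

Our network may have more states than the automaton that produced the labels. Theorem 6.2 explains why an efficient guarantee must allow this.

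## 2 Related Work

### 2.1 Gradient Training of Sequence Models

Allen-Zhu, Li and Song [1] prove convergence for polynomially wide recurrent networks. Cayci and Eryilmaz [8] obtain smaller widths for diagonal recurrences. Both analyses use signed weights in the kernel regime, and neither produces a PFA. Mohri [13] shows that a sufficiently large random weighted automaton, with a signed linear readout, represents any target up to a finite horizon. Papazov, D'Angelo and Flammarion [16] train softmax transducers experimentally and verify the extracted controllers. Balle and Mohri [3] bound the generalization error of automata independently of how they are trained.

### 2.2 Memory in Stochastic Models

Bengio and Frasconi [5] showed that mixing destroys long-range credit assignment, and that nearly deterministic transitions reduce the effect. Rotman and Wolf [20] use a permutation as the recurrent matrix. Our initialization builds on these ideas.

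### 2.3 Hashing and Random Permutations

Giving each key most of the cells it probes is the principle behind one-probe data structures [7, 15]. We also use polynomial fingerprints [11], splitting into buckets [10], independence obtained from private table entries [21], and the Broder–Shamir method of counting coincidences along random permutation paths [6]. The additional constraint here is that every intermediate value of the hash computation costs a state.

### 2.4 Summary

We know of no earlier polynomial-time convergence theorem for softmax PFA networks on arbitrary datasets, at any width. Theorem 5.1 provides one whose width has optimal order in $m$.

## 3 Preliminaries and Formal Definitions

Logarithms are natural unless a base is shown. Throughout, $L\ge1$ and $H=2L+1$.

**Definition 3.1 (Probabilistic Finite Automaton).** A PFA over a finite alphabet $\Sigma$ consists of an initial row distribution $\pi_0$, row-stochastic matrices $T^a$ for $a\in\Sigma$, and an accepting set $F$. It accepts $x=x_1\cdots x_\ell$ with probability $\pi_0T^{x_1}\cdots T^{x_\ell}\mathbf 1_F$.

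**Definition 3.2 (Symbolic Feedforward Network).** Fix $N$ states, a distribution $\pi_0$, and a nonempty proper subset $F$ of the states. The parameters $\theta$ are $N\times N$ logit matrices $W^a$, for $a\in\Sigma\cup\{\varepsilon\}$. With $T^a$ the row-wise softmax of $W^a$, the output is
$$f_\theta(x)=\pi_0\,T^\varepsilon\,T^{x_1}T^\varepsilon\cdots T^{x_\ell}T^\varepsilon\,\mathbf 1_F .$$

**Remark 3.3 (The $\varepsilon$-Layer).** In [9] the closure layer is $\sum_{j<N}(T^\varepsilon)^j$. For stochastic $T^\varepsilon$ its rows sum to $N$, so it does not preserve probability. We use a single stochastic matrix as the closure layer. The network is then exactly the $N$-state PFA with initial distribution $\pi_0T^\varepsilon$ and transition matrices $T^aT^\varepsilon$.

**Definition 3.4 (Data, Loss and Training).** A dataset is a list of $m$ pairs $(x^{(i)},y_i)\in\Sigma^{\le L}\times[0,1]$ in which equal strings have equal labels. Its set of strings is $X$. The loss is
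$$\mathcal E(\theta)=\frac1m\sum_i \mathrm{kl}\big(y_i\,\|\,f_\theta(x^{(i)})\big),\qquad \mathrm{kl}(y\|f)=y\log\frac yf+(1-y)\log\frac{1-y}{1-f}.$$
This is binary cross-entropy minus a constant. By Pinsker's inequality, the mean squared error is at most $\mathcal E/2$. Gradient descent is the iteration $\theta_{t+1}=\theta_t-\eta\nabla\mathcal E(\theta_t)$, and we write $\mathcal E_t=\mathcal E(\theta_t)$.

**Definition 3.5 (Separating Skeleton).** A *skeleton* is a finite set $C$ of cells, a map $\tau:C\times\Sigma\to C$, and start cells $c_1,\dots,c_K$. Let $h_b(x)$ be the cell reached from $c_b$ on input $x$. The skeleton is *$\alpha$-separating* for $X$ if there is an owner map $o:C\to X$ such that every $x\in X$ satisfies $o(h_b(x))=x$ for at least $(1-\alpha)K$ indices $b$.

**Definition 3.6 (Skeleton Initialization).** Use the $N=2|C|$ states $C\times\{0,1\}$. Let $F=C\times\{1\}$, and let $\pi_0$ be uniform on the states $(c_b,0)$. In row $(c,i)$, *mark*

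- the column $(\tau(c,a),0)$ of $W^a$, for each $a\in\Sigma$;
- the columns $(c,0)$ and $(c,1)$ of $W^\varepsilon$.

Set marked logits to $B$ and all others to $0$. Then add any perturbation with entries in $[-1,1]$, for example independent uniform noise.

The owner map is used only in the analysis. Training treats marked and unmarked logits alike.

## 4 Theoretical Framework

For $w\in\mathbb R^C$, write $(Aw)(x)=\frac1K\sum_b w_{h_b(x)}$.

**Lemma 4.1 (Bounded Interpolation).** Suppose the skeleton is $\alpha$-separating for $X$, with $\alpha<1/2$. For every $u:X\to\mathbb R$ there is a $w$ with $Aw=u$ on $X$ and $\|w\|_\infty\le\|u\|_\infty/(1-2\alpha)$.

*Proof.* See Appendix A.1.

Explanation: Cell values will be probabilities, so they must stay in a fixed interval. Linear independence of the rows of $A$ would not ensure this.

**Theorem 4.2 (Separating Skeletons of Linear Size).** Let $\alpha\in(0,1/8]$ and $\delta\in(0,1/2]$, and put
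$$\nu(\alpha)=\min\left\{\frac{m+(L/\alpha)^{40}/\delta}{\alpha^3},\ \ \frac{\min\{mL,\;m+L^4\}\log(m/\delta)}{\alpha^2},\ \ \frac{m^2L}{\delta}\right\}.$$
There is an explicit distribution on skeletons with $O(\nu(\alpha))$ cells that depends only on $\Sigma,m,L,\alpha,\delta$. For each nonempty $X\subseteq\Sigma^{\le L}$ with $|X|\le m$, the random skeleton is $\alpha$-separating with probability at least $1-\delta$. The implied constant is absolute.

*Proof.* See Appendices A.2 and A.3.

Explanation: For the first bound, a random permutation automaton divides the strings into small buckets. Most strings traverse an edge that no other string in their bucket uses. Sums of random edge labels are therefore fully independent on these strings within each bucket, and Hall's theorem assigns the cells.

Relation to Prior Work: The bounds involving $mL$ and $m^2L$ are direct uses of fingerprinting [11]. The first bound removes both the factor $L$ and the factor $\log m$ from the leading term.

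**Lemma 4.3 (Global Smoothness).** The Hessians of $\mathcal E$ and of $f_\theta(x)$, for $|x|\le L$, have operator norm at most $2H^2$ everywhere. Hence, for $\eta\le1/(2H^2)$,
$$\mathcal E_{t+1}\le\mathcal E_t-\tfrac\eta2\|\nabla\mathcal E(\theta_t)\|_2^2,\qquad \sum_t\|\theta_{t+1}-\theta_t\|_2^2\le2\eta\mathcal E_0. \tag{1}$$

*Proof.* See Appendix A.4.

For the network of Definition 3.6, the *leak* of a row is the probability it gives to unmarked columns. Define
$$z_c=W^\varepsilon_{(c,0),(c,1)}-W^\varepsilon_{(c,0),(c,0)},\qquad p_c=\frac1{1+e^{-z_c}},\qquad g_\theta=Ap .$$

**Lemma 4.4 (Effect of Leakage).** If every row has leak at most $\lambda$ and $|x|\le L$, then both $|f_\theta(x)-g_\theta(x)|$ and $\|\nabla f_\theta(x)-\nabla g_\theta(x)\|_1$ are at most $6H^2\lambda$.

*Proof.* See Appendix A.5.

Explanation: While the leak is small, the output behaves like an average of $K$ sigmoids. Different strings share some of these sigmoids, and the loss is not convex in $z$.

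## 5 Learnability via Gradient Descent

**Main result.** The next theorem gives the learnability claim of [9] an explicit initialization, width, success probability and rate.

**Theorem 5.1 (Global Convergence with Linearly Many States).** Let $\gamma\in(0,1/4]$ and $\delta\in(0,1/2]$. Draw a skeleton from Theorem 4.2 with $\alpha=\gamma/2$, so that the network has $N=O(\nu(\gamma))$ states. Initialize as in Definition 3.6, with the value $B=O(\log(mNL/\gamma))$ given in (2) below. Run gradient descent on all logits with $\eta=1/(2H^2)$.

For any $m$ strings of length at most $L$, with probability at least $1-\delta$, the following hold simultaneously for all labelings.

1. **(Arbitrary labels)** If $y_i\in[0,1]$ for all $i$, then $\mathcal E_t\le2\gamma$ for every $t\ge t_0$, where
$$t_0=O\big(L^2N\gamma^{-1}\log(1/\gamma)\big).$$
2. **(Exact fit)** If $y_i\in[\gamma,1-\gamma]$ for all $i$, then for every $t\ge0$,
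$$\mathcal E_t\le 3\exp\left(-\frac{c\,\gamma^2\,t}{L^2\,m\,N^3\log^2(1/\gamma)}\right),$$
where $c>0$ is absolute. The parameters converge to a finite limit $\theta_\infty$, and $f_{\theta_\infty}(x^{(i)})=y_i$ for all $i$.

In particular, for fixed $\gamma$ and $\delta$, we have $N=O(m+L^{40})$ and $N=O(mL\log(2m))$.

*Proof.* See Appendix A.6.

Explanation: Part 1 covers labels from any PFA, with or without $\varepsilon$-transitions. It also covers the thresholded labels used in the experiments of [9]. By the last term in $\nu$, the error can be made arbitrarily small with $O(m^2L/\delta)$ states, independently of $\gamma$. The proof uses a potential function to keep the sigmoids from saturating. It also shows that the accumulated gradient on unmarked logits is too small to destroy the skeleton.

Relation to Prior Work: The potential comes from the known interpretation of reparameterized gradient flow as mirror descent [2]. We control it for discrete steps and in the presence of leakage. The geometric rate then follows from a Polyak–Łojasiewicz inequality [18].

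## 6 Optimality of the Construction

**Theorem 6.1 (Linearly Many States Are Necessary).** For all large $m$ there is a dataset of at most $m$ binary strings, of length $O(\log m)$ and with labels in $\{1/4,3/4\}$, on which every PFA with mean absolute error at most $1/32$ has at least $m/256$ states.

*Proof.* See Appendix A.7.

Explanation: Fix $\gamma$ and $\delta$, and let $L$ lie between a large constant times $\log m$ and $m^{1/40}$. In the worst case over datasets, Theorem 5.1 then uses only a constant factor more states than an automaton designed with full knowledge of the data.

**Theorem 6.2 (Small Targets Do Not Lower the Exponent).** Assume there is a pseudorandom function family $\{0,1\}^d\to\{0,1\}$ in $\mathrm{NC}^1$ that is secure against polynomial-time tests. Fix $c\in(0,1)$ and a polynomial $q$. Then no randomized polynomial-time algorithm does the following on all inputs. Given $n$ and $m$ binary strings of length at most $L$, labeled by some $n$-state deterministic automaton, it returns with probability at least $1/2$ a rational PFA with at most $m^cq(n,L)$ states and mean absolute error at most $1/4$.

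*Proof.* See Appendix A.8.

Relation to Prior Work: This adapts the arguments of Kearns and Valiant [12] and Pitt and Warmuth [17] to probabilistic hypotheses. The assumption follows, for example, from decisional Diffie–Hellman [14].

**Proposition 6.3 (Dense Initialization Stalls).** For every $S>0$ there are $c>0$ and $L_0$ such that the following holds for all $L\ge L_0$ and all $N,\pi_0,F$. Suppose $\|\theta_0\|_\infty\le S$, and each row of the initial $T^\varepsilon$ gives $F$ a mass within $c$ of $1/2$. On the dataset
$$(0^L,\ 1/4),\qquad(10^{L-1},\ 3/4),$$
gradient descent with any $\eta\le1/(2H^2)$ has mean absolute error at least $1/5$ for all $t\le e^{cL}$.

*Proof.* See Appendix A.9.

Explanation: A three-state PFA produces these labels. If $|F|=N/2$ and the logits are i.i.d. in $[-S,S]$, Hoeffding's inequality shows that the hypothesis holds with probability tending to $1$ as $N\to\infty$.

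Relation to Prior Work: The loss of long-range information at fixed parameters is the phenomenon of [5]. The proposition adds that the iterates stay in the mixing region for exponentially long, uniformly in the width.

## 7 Conclusion

Softmax PFA networks can provably be trained by plain gradient descent. With a random permutation initialization, they fit arbitrary data using a number of states whose dependence on the sample size is optimal.

## 8 Limitations

Like [9, Proposition 5.1], Theorem 5.1 concerns empirical error. It does not assert generalization or recovery of the target automaton. The initialization is structured and in general uses several start states. All logits are updated, but substantial movement occurs only in the $\varepsilon$-layer. The analysis assumes exact arithmetic and full gradients. We do not claim that the rates, or the dependence of $N$ on $L$, $\gamma$ and $\delta$, are optimal.

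## 9 Broader Impact

The results are theoretical. They show that a perfect training fit is no evidence that a PFA network has found structure in its data, since the same procedure fits random labels.

## A Appendix

### A.1 Proof of Lemma 4.1: Bounded Interpolation

Let $Q_{xx'}$ be the fraction of indices $b$ with $o(h_b(x))=x'$. The matrix $Q$ is stochastic, with diagonal entries at least $1-\alpha$. Thus $\|I-Q\|_{\infty\to\infty}\le2\alpha$, and the Neumann series gives $\|Q^{-1}\|_{\infty\to\infty}\le1/(1-2\alpha)$. Take $w_c=(Q^{-1}u)_{o(c)}$. ∎

### A.2 Two Paths in a Random Permutation Automaton

Let $D\ge4L$, and let $\sigma_a$, for $a\in\Sigma$, be independent uniform permutations of $[D]$. The path of $x$ is $u_0=1$, $u_t=\sigma_{x_t}(u_{t-1})$. Its $t$-th *edge* is the pair $(u_{t-1},x_t)$, and its endpoint is $u(x)$. Call $x$ *simple* if its path repeats no vertex.

**Lemma A.1.** Let $x\ne x'$ have length at most $L$.

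(a) The events "$x$ is not simple" and "$u(x)=u(x')$" each have probability $O(L^2/D)$.

There is also an event $Z$ of probability $O(L^4/D^2)$ such that the event $Y=\{x\text{ simple},\ u(x)=u(x')\}\setminus Z$ has the following properties.

(b) On $Y$, the string $x'$ uses an edge that $x$ does not use. If $x'$ uses the $t$-th edge of $x$, then $x'$ begins with $x_{\le t}$ or ends with $x_{\ge t}$.

(c) Unless $x$ is obtained from $x'$ by deleting a nonempty contiguous substring, $\Pr[Y]\le1/(D-2L)$.

*Proof.* Reveal the permutations along the path of $x$ and then along that of $x'$. A step is *free* if its edge has not been used before. It is a *coincidence* if it is free and lands on a visited vertex.

Given the past, a free step is uniform on at least $D-2L$ vertices, so it is a coincidence with probability at most $4L/D$. There are at most $2L$ steps. Hence some coincidence occurs with probability $O(L^2/D)$. The event $Z$ that at least two occur has probability $O(L^4/D^2)$. Without coincidences, distinct prefixes reach distinct vertices. This proves (a).

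Now assume $Y$, and let $i$ be the length of the longest common prefix. Since $x$ is simple and the endpoints agree, $x'$ is not a prefix of $x$. Step $i+1$ of $x'$ is therefore free, and so is each later step until a coincidence occurs. To end at $u(x)$, the path must have a coincidence, and on $Y$ it has exactly one.

After that coincidence the path takes no free step, because it could not return to a visited vertex. The coincidence must land on a vertex $u_j$ of the path of $x$, since otherwise the walk would be trapped among the new vertices. The revealed graph is thus the path of $x$ together with one detour from $u_i$ to $u_j$, labeled by a nonempty word $v$. The detour's edges are not used by $x$.

- If $j\le i$, then $x'=x_{\le i}(v\,x_{j+1}\cdots x_i)^d\,x_{>i}$ for some $d\ge1$. So (b) holds for every $t$, and $x$ arises from $x'$ by deleting a substring.
- If $j>i$, then $x'=x_{\le i}\,v\,x_{>j}$. It uses the $t$-th edge of $x$ only when $t\le i$ or $t>j$, which gives (b).

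In the second case, the last letter of $v$ differs from $x_j$, because each $\sigma_a$ is injective. So $x_{>j}$ is the longest common suffix of $x_{>i}$ and $x'_{>i}$, and the two strings determine $j$ and $|v|$. The event then requires one specified step to be free and to land on $u_j$. This proves (c). ∎

### A.3 Proof of Theorem 4.2: Separating Skeletons of Linear Size

We give a construction for each bound and use the smallest.

**The third bound.** For a prime $q$, choose $r\in\mathbb F_q^*$ and $s_a\in\mathbb F_q$ independently and uniformly. Use the cells $\mathbb F_q$, the start cell $0$, and $\tau(c,a)=rc+s_a$. The string $x$ reaches
$$\sum_as_aP_{x,a}(r),\qquad P_{x,a}(r)=\sum_{t:\,x_t=a}r^{|x|-t}.$$
If $x\ne x'$, some $P_{x,a}-P_{x',a}$ is a nonzero polynomial of degree less than $L$. The two strings therefore collide with probability at most $(L-1)/(q-1)+1/q\le L/(q-1)$. Take the least prime with $q-1\ge m^2L/\delta$. A union bound makes the hash injective on $X$ with probability at least $1-\delta$.

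**The second bound.** Suppose a random automaton has this property: each $x\in X$ shares its endpoint with another string of $X$ of length at most $|x|$ with probability at most $\alpha/6$.

Take the disjoint union of $K=\lceil\alpha^{-1}\log_2(m/\delta)\rceil$ independent copies. Assign each reached cell to a shortest string of $X$ that ends there. With $j=\lceil\alpha K\rceil$, a given string loses at least $j$ cells with probability at most $\binom Kj(\alpha/6)^j\le2^{-j}\le\delta/m$.

The polynomial hash has the required property with $O(mL/\alpha)$ cells. For the permutation automaton, Lemma A.1 bounds the relevant probability by
$$O(L^2/D)+m/(D-2L)+O(mL^4/D^2).$$
So $D=O((m+L^4)/\alpha)$ cells also suffice.

**The first bound.** For an absolute constant $A_1\ge1$ chosen at the end, put
$$M=m+\lceil(A_1L/\alpha)^{40}/\delta\rceil,\quad \omega=M^{-1/20},\quad D=\lceil\omega^{-16}\rceil,\quad s=M/D,\quad J=\lceil4/\alpha\rceil .$$
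Then $L^2\le1/\omega$ and $\omega^{-4}/2\le s\le\omega^{-4}$. Choose a prime $V\in[8Js,16Js]$, and note that $V>L$. The implied constants below do not depend on $A_1$.

A *group* has cells $[J]\times[D]\times\mathbb Z_V$, start cells $(b,1,0)$ for $b\in[J]$, and transitions
$$\tau((b,u,v),a)=\big(b,\ \sigma_a(u),\ v+\phi_b(u,a)\big).$$
The $\sigma_a$ are as in A.2, and all values $\phi_b(u,a)$ are independent and uniform in $\mathbb Z_V$. The skeleton is the disjoint union of $R=\lceil80/\alpha\rceil$ independent groups. It has $RJDV=O(M/\alpha^3)$ cells.

Steps 1–4 concern one group. The *bucket* of $u\in[D]$ is the set of simple strings in $X$ with endpoint $u$. The expected number of non-simple strings is $O(ML^2/D)=O(M\omega^{15})$.

*Step 1: most strings lie in small buckets.* Let $n=|X|$, and let $n_u$ be the bucket sizes. Each $x'$ yields at most $L^2$ strings by deletion of a substring. Lemma A.1 therefore gives
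$$\mathbb E\sum_un_u\ge n\big(1-O(L^2/D)\big),\qquad \mathbb E\sum_un_u^2\le n+\frac{n^2}{D-2L}+O\Big(\frac{n^2L^4}{D^2}+\frac{nL^4}{D}\Big).$$
Expanding the square,
$$\mathbb E\sum_u(n_u-n/D)^2\le n+O(n^2L^4/D^2+nL^4/D)=O(M).$$
If $n_u>2s$, then $(n_u-n/D)^2\ge n_u^2/4\ge n_us/2$. So the expected number of strings in buckets larger than $2s$ is $O(M/s)=O(M\omega^4)$.

*Step 2: most strings have a private edge.* An edge of a simple string is *private* if no other member of its bucket uses it. Call a nonempty word a *heavy prefix* if more than $\omega^{-12}$ strings of $X$ begin with it, and define *heavy suffix* likewise. There are at most $ML\omega^{12}$ of each. Position $t$ of $x$ is *light* if $x_{\le t}$ is not a heavy prefix and $x_{\ge t}$ is not a heavy suffix.

Suppose $x$ has no light position. Split it after its longest prefix that is heavy or empty. The remainder is a heavy suffix or is empty. There are therefore at most $(1+ML\omega^{12})^2=O(M\omega^3)$ such strings.

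Suppose instead that $x$ has a light position $t$. At most $2\omega^{-12}$ strings of $X$ begin with $x_{\le t}$ or end with $x_{\ge t}$. Apply Lemma A.1(a) to these and Lemma A.1(b) to the others. The probability that $x$ is simple but its $t$-th edge is not private is at most
$$2\omega^{-12}\,O(L^2/D)+M\,O(L^4/D^2)=O(\omega^3).$$

*Step 3: matching within buckets.* Condition on $\sigma$. A *candidate* is a simple string that has a private edge and whose bucket has size at most $2s$. By Steps 1 and 2, the expected number of non-candidates is $O(M\omega^3)$.

Fix a bucket and choose one private edge for each of its candidates. That edge is used once by its candidate and by no other member. Conditioning on $\phi$ at all remaining edges shows that the final $\mathbb Z_V$-coordinates are independent and uniform, over all candidates in this bucket and all $b\in[J]$.

Reveal the $Jj$ final cells of $j$ candidates one at a time. Each repeats an earlier cell with probability at most $j/V$. Reaching fewer than $(J-2)j$ distinct cells requires more than $2j$ repeats. The probability that this happens for some set of candidates in the bucket is at most
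$$\sum_{1\le j\le2s}\Big(\frac{2es}j\Big)^j\binom{Jj}{2j}\Big(\frac jV\Big)^{2j}\le\sum_{1\le j\le2s}\Big(\frac{e^3sJ^2j}{2V^2}\Big)^j\le\sum_{1\le j\le2s}\Big(\frac j{4s}\Big)^j\le\frac1s .$$
If it happens for no set, Hall's theorem, applied to $J-2$ copies of each candidate, assigns every candidate $J-2$ of its final cells, disjointly. In that case call the candidates of the bucket *served*. Different buckets end in disjoint sets of cells. Altogether, the expected number of unserved strings is $O(M\omega^3)$.

*Step 4: from most strings to every string.* Let $X_0$ be the set of strings that are unserved with probability greater than $\omega$. This set is not random, and $|X_0|=O(M\omega^2)$.

Say that $x\in X$ *clashes* if it is not simple, or if it shares a final cell with a string of $X_0\setminus\{x\}$. On the event $Y$ of Lemma A.1, some edge unused by $x$ is used by $x'$ between $1$ and $L$ times. As $V>L$ is prime, the two strings then agree in the $\mathbb Z_V$-coordinate with probability $1/V$ for each $b$. Using $J/V\le1/(8s)$ and $Ds=M$,
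$$\Pr[x\text{ clashes}]\le O\Big(\frac{L^2}D\Big)+|X_0|\cdot O\Big(\frac{L^4}{D^2}+\frac{L^2}{D}\cdot\frac JV\Big)=O(\omega).$$

Give each non-clashing string in $X_0$ all $J$ of its final cells. Give each served, non-clashing string outside $X_0$ its $J-2$ matched cells. These assignments are disjoint. Thus every $x\in X$ owns at least $J-2$ of its cells in the group, except with probability $A_0\omega$ for an absolute constant $A_0$.

*Step 5: combining the groups.* The probability that some string fails in at least $40$ groups is at most
$$M(RA_0\omega)^{40}=(RA_0)^{40}/M.$$
This is at most $\delta$ if $A_1\ge81A_0$. Otherwise each string loses at most a fraction $40/R+2/J\le\alpha$ of its cells. In all the constructions, unassigned cells receive arbitrary owners. ∎

### A.4 Proof of Lemma 4.3: Global Smoothness

Let $\ell$ be the log-probability of a state path whose start has positive mass. Up to a constant, it is a sum of at most $H$ log-softmax terms. Each term has gradient of norm at most $\sqrt2$ and Hessian between $-I$ and $0$. So $\|\nabla\ell\|_2^2\le2H^2$ and $-HI\preceq\nabla^2\ell\preceq0$.

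For the event $E$ of acceptance or of rejection,
$$\nabla^2\Pr[E]=\mathbb E\big[\mathbf 1_E(\nabla\ell\nabla\ell^\top+\nabla^2\ell)\big],\qquad \nabla^2\log\Pr[E]=\mathrm{Cov}(\nabla\ell\mid E)+\mathbb E[\nabla^2\ell\mid E].$$
Both matrices lie between $-HI$ and $2H^2I$. Up to a constant, $\mathcal E$ is a convex combination of functions $-\log\Pr[E]$. Taylor's theorem gives the first inequality in (1). Summing it and using $\mathcal E\ge0$ gives the second. ∎

### A.5 Proof of Lemma 4.4: Effect of Leakage

Restrict each softmax to its marked columns. The resulting network follows the skeleton and makes its last move from a state $(h_b(x),0)$. Its output is therefore $g_\theta(x)$.

Let $T$ be a row and $\tilde T$ its restricted version, so that $\|T-\tilde T\|_1\le2\lambda$. In a direction $v$ with $\|v\|_\infty\le1$, the derivative of the row is $(\partial_vT)_j=T_j(v_j-\langle T,v\rangle)$, and likewise for $\tilde T$. Both derivatives have $\ell_1$-norm at most $2$, and $\|\partial_vT-\partial_v\tilde T\|_1\le6\lambda$.

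Telescoping over at most $H$ stochastic factors gives
$$|f-g|\le2H\lambda,\qquad |\partial_vf-\partial_vg|\le H\big(6\lambda+4(H-1)\lambda\big)\le6H^2\lambda .$$
Maximizing over $v$ completes the proof. ∎

### A.6 Proof of Theorem 5.1: Global Convergence with Linearly Many States

Assume the skeleton is $(\gamma/2)$-separating. This event has probability at least $1-\delta$ and does not involve the labels. Set
$$P=|C|\big(11+\log(4/\gamma)\big),\quad \kappa=\frac\gamma{40P},\quad \zeta=\frac{\kappa^4}{54mN},\quad B=4+\log\frac{6H^2N}\zeta. \tag{2}$$

**1. A comparator.** Let $y_i^*$ be the point of $[\gamma,1-\gamma]$ nearest to $y_i$. Then
$$\mathcal E^*:=\frac1m\sum_i\mathrm{kl}(y_i\|y_i^*)\le\log\frac1{1-\gamma}\le\frac{4\gamma}3 .$$
Apply Lemma 4.1 to $y^*-1/2$. Since $(1/2-\gamma)/(1-\gamma)\le1/2-\gamma/2$, there is a $p^*\in[\gamma/2,1-\gamma/2]^C$ with $Ap^*=y^*$.

**2. Regular times.** Write $f_i$ and $g_i$ for the values at $x^{(i)}$, and $A_{ic}$ for the corresponding entries of $A$. Define
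$$r_i=\frac{f_i-y_i}{f_i(1-f_i)},\qquad \rho=\frac1m\sum_i|r_i|,\qquad G_c=\frac1m\sum_ir_iA_{ic}.$$
Then $\nabla\mathcal E=\frac1m\sum_ir_i\nabla f_i$.

Call a time *regular* if every leak is at most $\zeta/(6H^2)$ and every $p_c$ lies in $[\kappa,1-\kappa]$. At a regular time $t$, Lemma 4.4 gives $|f_i-g_i|\le\zeta$, so $f_i(1-f_i)\ge\kappa/4$. With Pinsker's inequality, this yields
$$\rho_t\le\frac4\kappa\min\{1,\sqrt{\mathcal E_t/2}\}. \tag{3}$$
The gradient bound in Lemma 4.4 gives
$$\theta_{t+1}-\theta_t=-\frac\eta m\sum_ir_i\nabla g_i+\xi_t,\qquad\|\xi_t\|_1\le\eta\zeta\rho_t. \tag{4}$$

At time $0$ we have $|z_c|\le2$, and all leaks are at most $Ne^{2-B}$. So time $0$ is regular, $f_i\in[0.1,0.9]$, and $\mathcal E_0\le\log10<2.4$. Put $\Gamma_t=\eta\zeta\sum_{j<t}\rho_j$.

**Claim.** Suppose every time $j<t$ is regular and has $\mathcal E_j\ge\mathcal E^*$. Suppose also that $\Gamma_t\le\kappa/3$. Then $t$ is regular, and
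$$\sum_{j<t}(\mathcal E_j-\mathcal E^*)\le\frac{5P}{2\eta}. \tag{5}$$

Steps 3 and 4 prove the claim.

**3. The leak stays small.** The first term in (4) changes only the two marked logits in each row $(c,0)$ of $W^\varepsilon$, and it changes them by opposite amounts. Their sum, and every other logit, has therefore moved by at most $\Gamma_t\le1$. At time $t$, unmarked logits are at most $2$, and each row has a marked logit at least $B-2$. Every leak is at most $Ne^{4-B}=\zeta/(6H^2)$.

**4. The sigmoids do not saturate.** Define
$$\psi_c(z)=(1-p_c^*)e^z+p_c^*e^{-z},\qquad \varphi_c(z)=\psi_c(z)+(1-2p_c^*)z+\log(4/\gamma),$$
and let $\Phi=\sum_c\varphi_c(z_c)$. Differentiation gives
$$\varphi_c'(z_c)=\frac{p_c-p_c^*}{p_c(1-p_c)},\qquad\varphi_c''=\psi_c .$$
We have $\psi_c\ge(\gamma/2)e^{|z|}$, so $|z|\le\log(\psi_c/2)+\log(4/\gamma)\le\psi_c/2+\log(4/\gamma)$. Hence
$$\varphi_c\ge\psi_c/2\ge(\gamma/4)e^{|z|}. \tag{6}$$
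Since $|z_c|\le2$ initially, $\Phi_0+1\le P$.

Let $\Delta_j$ be the change in $z$ at step $j$. By (1) and $\eta\le1/18$,
$$\sum_j\|\Delta_j\|_\infty^2\le4\eta\mathcal E_0\le8/15 .$$
In particular $\|\Delta_j\|_\infty\le1$, so $\psi_c$ grows by a factor of at most $e$ along a step. Put $a_j=3\|\Delta_j\|_\infty^2$. Taylor's theorem and (6) give
$$\Phi_{j+1}\le(1+a_j)\Phi_j+\langle\nabla\Phi_j,\Delta_j\rangle,\qquad \prod_j(1+a_j)\le e^{1.6}<5 .$$

For $j<t$, (4) shows that $\Delta_j$ equals $(-2\eta p_c(1-p_c)G_c)_c$ up to an error of $\ell_1$-norm at most $\eta\zeta\rho_j$. Regularity gives $|\varphi_c'|\le1/\kappa$. Therefore
$$\langle\nabla\Phi_j,\Delta_j\rangle\le-\frac{2\eta}m\sum_ir_i(g_i-y_i^*)+\frac{\eta\zeta\rho_j}\kappa\le-2\eta(\mathcal E_j-\mathcal E^*)+\frac{3\eta\zeta\rho_j}\kappa .$$
The second inequality uses $|f_i-g_i|\le\zeta$ and the convexity bound $r_i(f_i-y_i^*)\ge\mathrm{kl}(y_i\|f_i)-\mathrm{kl}(y_i\|y_i^*)$.

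Divide the resulting recursion for $\Phi_{j+1}$ by $\prod_{l\le j}(1+a_l)\in[1,5]$, and sum over $j<t$:
$$\frac{\Phi_t}5+\frac{2\eta}5\sum_{j<t}(\mathcal E_j-\mathcal E^*)\le\Phi_0+\frac{3\Gamma_t}\kappa\le P .$$
This proves (5) and $\Phi_t\le5P$. By (6), $e^{|z_c|}\le20P/\gamma$ at time $t$, so $\min\{p_c,1-p_c\}\ge\kappa$. The claim follows.

**5. Arbitrary labels.** Let $t_0=\lceil4P/(\eta\gamma)\rceil\le5P/(\eta\gamma)$, and suppose $\mathcal E_{t_0}>2\gamma$. The loss is nonincreasing, so $\mathcal E_j-\mathcal E^*>2\gamma/3$ for all $j\le t_0$.

If $t\le t_0$ and all earlier times are regular, then (3) gives $\Gamma_t\le4\eta\zeta t_0/\kappa\le\zeta/(2\kappa^2)\le\kappa/3$. By induction, the claim applies at $t_0$. The left side of (5) is then at least $8P/(3\eta)$, a contradiction. Thus $\mathcal E_{t_0}\le2\gamma$, and monotonicity proves part 1.

**6. Exact fit.** Now $\mathcal E^*=0$. At a regular time, apply Lemma 4.1 to $u=\operatorname{sign}(r)$. It gives a $w$ with $\|w\|_\infty\le4/3$ and $\langle G,w\rangle=\rho$. So $\|G\|_1\ge3\rho/4$.

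Restricted to the $N$ logits that define $z$, the gradient $\nabla\mathcal E$ has $\ell_1$-norm at least
$$2\sum_cp_c(1-p_c)|G_c|-\zeta\rho\ge(3\kappa/4-\zeta)\rho\ge\kappa\rho/2 .$$
Convexity also gives $\mathcal E\le\frac1m\sum_ir_i(f_i-y_i)\le\frac1{4m}\sum_ir_i^2\le m\rho^2/4$. Hence
$$\|\nabla\mathcal E\|_2^2\ge\frac{\kappa^2\rho^2}{4N}\ge\frac{\kappa^2}{mN}\,\mathcal E .$$
With $\mu=\kappa^2/(2mN)$, (1) yields $\mathcal E_{j+1}\le(1-\eta\mu)\mathcal E_j$ at every regular time $j$.

If all times before $t$ are regular, then by (3),
$$\Gamma_t\le\eta\zeta\cdot\frac4\kappa\sqrt{1.2}\cdot\frac2{\eta\mu}\le\frac{18\zeta mN}{\kappa^3}=\frac\kappa3 .$$
By the claim and induction, every time is regular. Therefore $\mathcal E_t\le2.4\,e^{-\eta\mu t}$, which is the stated rate. By (1), the step lengths are at most $\sqrt{2\eta\mathcal E_t}$ and hence summable. So $\theta_t$ converges, and its limit has zero loss. ∎

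### A.7 Proof of Theorem 6.1: Linearly Many States Are Necessary

Let $w=\lceil4096\log m\rceil$, and let $U$ consist of $\lfloor m/(2w)\rfloor$ binary strings of length $\lceil\log_2m\rceil$. Take the strings $u0^j$ with $u\in U$ and $1\le j\le2w$. For large $m$, their number $m'$ lies in $[m/2,m]$. Give each string $x$ an independent uniform sign $\xi(x)$ and the label $1/2+\xi(x)/4$.

For $u\in U$ and $1\le j\le w$, define the *window* $\xi_{u,j}=(\xi(u0^{j+i}))_{i=1}^w$. The coordinatewise products of two distinct windows are independent uniform signs, because the pairs of strings involved form a forest. By Hoeffding's inequality, the inner product exceeds $w/32$ with probability at most $e^{-w/2048}\le m^{-2}$. Fix signs for which this happens for no pair.

Let a PFA compute $f$ with mean absolute error at most $1/32$. The mean error within a window, averaged over the $m'/2$ windows, is at most $1/16$. So at least $m'/4$ windows have mean error at most $1/8$. Each of these satisfies
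$$\sum_{i=1}^w\xi(u0^{j+i})\big(2f(u0^{j+i})-1\big)\ge w/4 .$$

For a state $q$, define $v_q\in[-1,1]^w$ by $v_q(i)=2\Pr[0^i\text{ is accepted from }q]-1$. The vector $(2f(u0^{j+i})-1)_i$ is a convex combination of the $v_q$. Each of these windows therefore has inner product at least $w/4$ with some $v_q$.

If $n$ windows use the same $q$, Cauchy–Schwarz applied to their sum gives, as in the Johnson bound,
$$(nw/4)^2\le w\,(nw+n^2w/32).$$
Thus $n\le32$, and there are at least $m'/128\ge m/256$ states. ∎

### A.8 Proof of Theorem 6.2: Small Targets Do Not Lower the Exponent

Barrington's theorem [4] states that a fan-in-two circuit of depth $h$ has a width-$5$ branching program of length at most $4^h$. So every function in the family has such a program of a common length $\ell=\mathrm{poly}(d)$. A deterministic automaton with $n=O(d\ell)$ states evaluates the program on $z$ by reading $\ell$ consecutive copies of $z$, executing one instruction per copy. Put $L=d\ell$.

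Since $c<1$, we can choose $m=\mathrm{poly}(d)$ so that $N=\lceil m^cq(n,L)\rceil$ satisfies $NL\log(2N)=o(m)$. Query the unknown function at $m$ distinct points, and run the supposed algorithm on their repeated encodings. Accept if the result has at most $N$ states and mean absolute error at most $1/4$. This test runs in polynomial time, and it accepts each function in the family with probability at least $1/2$.

Now let the labels be uniformly random bits. Given any PFA with at most $N$ states, sample a start state, and independently sample a successor for every position, state and letter. This gives a layered deterministic program whose expected error rate equals the PFA's mean absolute error. So if a PFA passes the test, some such program has error rate at most $1/4$.

There are at most $N\cdot N^{2NL}\cdot2^N=e^{o(m)}$ such programs. By Hoeffding's inequality, each has error rate at most $1/4$ with probability at most $e^{-m/8}$. The test therefore accepts a random function with probability $o(1)$, contradicting pseudorandomness. ∎

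### A.9 Proof of Proposition 6.3: Dense Initialization Stalls

Implied constants depend only on $S$. Let $\mathcal B=\{\theta:\|\theta-\theta_0\|_\infty\le r\}$, where $r\le1$ is a small constant, and take $c\le r$.

**1. Mixing.** On $\mathcal B$, every transition probability lies in $[1/(\Lambda N),\Lambda/N]$, where $\Lambda=e^{2S+2}$. Put $\chi=1-1/\Lambda$. Each matrix contracts $\ell_1$-distances between distributions by the factor $\chi$. It also contracts the oscillation (maximum minus minimum) of column vectors by $\chi$. Put $\xi=H\chi^H$.

Let $f$ and $f'$ be the two outputs. Write $f=\pi_0M_1\cdots M_H\mathbf 1_F$, and set $s_j=\pi_0M_1\cdots M_j$ and $\beta_j=M_{j+1}\cdots M_H\mathbf 1_F$. Factor $j$ contributes to $\nabla f$ the array
$$s_{j-1}(q)\,M_j(q,q')\,\big(\beta_j(q')-\beta_{j-1}(q)\big).$$
Its last factor has absolute value at most $\operatorname{osc}\beta_j\le\chi^{H-j}$.

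The two products differ only in $M_2$. So for $j\ge3$, their distributions $s_{j-1}$ differ by at most $2\chi^{j-3}$ in $\ell_1$. The contributions with $j\le2$ have $\ell_1$-norm $O(\chi^H)$. Also $s_{j-1}(q)\le\Lambda/N$ for $j\ge2$. Summing over $j$,
$$|f-f'|+\|\nabla f-\nabla f'\|_1=O(\xi),\qquad\|\nabla f\|_1=O(1),\qquad\|\nabla f\|_\infty=O(N^{-2}+\xi).$$

**2. A lower bound on the gradient.** On $\mathcal B$, each row of $T^\varepsilon$ gives $F$ mass $1/2+O(r)$. Hence $f$ and $f'$ equal $1/2+O(r)$, and $\operatorname{osc}\beta_j=O(r\chi^{H-1-j})$ for $j<H$.

Differentiate $f$ in the direction that raises by $1$ all logits of $W^\varepsilon$ in the columns $F$. The last factor contributes $1/4-O(r^2)$, and the others contribute $O(r)$ in total. The direction has Euclidean norm at most $N$. For small $r$, it follows that $\|\nabla f\|_2\ge1/(8N)$, so
$$\|\nabla f\|_\infty=O(\|\nabla f\|_2^2+\xi). \tag{7}$$

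**3. The iterates remain in $\mathcal B$.** Put $d=f-1/2$ and $\rho=d/(f(1-f))$. Fix $r$ small enough that also $|\rho|\le5|d|\le1/2$ on $\mathcal B$. The labels average to $1/2$, so Step 1 gives $\|\nabla\mathcal E-\rho\nabla f\|_1=O(\xi)$.

For $\theta_t\in\mathcal B$, Taylor's theorem, Lemma 4.3 and $\eta H^2\le1/2$ give
$$\big|d_{t+1}-d_t+\eta\rho_t\|\nabla f\|_2^2\big|\le\eta\rho_t^2\|\nabla f\|_2^2+O(\eta\xi).$$
For large $L$ we have $5\eta\|\nabla f\|_2^2\le1$, so the linear term does not overshoot zero. Therefore
$$|d_{t+1}|\le|d_t|-\tfrac\eta2|\rho_t|\,\|\nabla f\|_2^2+O(\eta\xi).$$
Sum this inequality and apply (7). As long as the earlier iterates lie in $\mathcal B$,
$$\|\theta_t-\theta_0\|_\infty\le\sum_{j<t}\eta\big(|\rho_j|\,\|\nabla f(\theta_j)\|_\infty+O(\xi)\big)=O(|d_0|+t\xi)=O(c+t\xi).$$
Choose $c$ small and then $L_0$ large. The last expression is then below $r$ for all $t\le e^{cL}$, and by induction these iterates lie in $\mathcal B$. There $|f-f'|\le1/10$. The labels differ by $1/2$, so the mean absolute error is at least $1/5$. ∎
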